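\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[parfill]{parskip}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thmdef}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\pind}{{p_{\perp}}}
\newcommand{\pte}{{p_{te}}}
\newcommand{\G}{\mathtt{Gain}}

\title{\textbf{Simultaneous Optimality under Nuisance-Induced Spurious Correlations without Maximal Blocking}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A predictor that relies on a nuisance variable can fail when the nuisance-label relationship changes. Puli, Zhang, Oermann and Ranganath guard against this failure with uncorrelating representations. They prove that the most informative such representation is the best one on every test distribution at once, provided a maximally blocking representation exists. We show that none exists in their running Gaussian example or in their class-conditional Gaussian experiment, and we give guarantees that do not need one. First, all three conclusions of their theorem hold under a strictly weaker hypothesis. We verify it for additive nuisances of any dimension, and for compact groups, whenever the invariant part of the covariates satisfies a completeness condition. Second, without completeness, we treat families where a change of nuisance can undo the label's effect on the rest of the covariates. There the invariant representation achieves at least half the gain over chance of every uncorrelating representation on every test distribution, and no predictor can guarantee a larger fraction. For general families no positive fraction is possible. Finally, we determine exactly which binary Gaussian families with an additive nuisance have a simultaneously optimal representation.
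\end{abstract}

\section{Introduction}

A feature that predicts the label during training may stop doing so after deployment. For example, a chest X-ray carries traces of the hospital that produced it, and these traces predict pneumonia only as long as the hospitals keep their case mix~\cite{zech}. Puli et al.~\cite{puli} model such problems by a family of distributions that differ only in how a nuisance variable depends on the label. They call a representation \emph{uncorrelating} if, once the nuisance has been made independent of the label, conditioning on the representation keeps it so. Such representations never predict worse than chance.

Their main theorem says which uncorrelating representation to use. Suppose one of them is \emph{maximally blocking}: given it and the nuisance, no other uncorrelating representation says anything more about the label. Then it is optimal on all test distributions simultaneously, and maximizing information on a single distribution recovers its performance. This result motivates their algorithm, Nuisance-Randomized Distillation (NuRD).

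Maximal blocking is demanding, because two uncorrelating representations can together reveal far more than either does alone. We show that it fails in the regression example that runs through~\cite{puli} and in that paper's first experiment. So the theorem leaves open whether the natural representation in either example is the best one. The answer turns out to be yes for the first and no for the second.

In Section~\ref{sec:theory}, we develop two guarantees. Theorem~\ref{thm:main} replaces blocking by the weaker requirement that one representation can \emph{simulate} all the others. Its main content is a criterion for simulation that involves only the data generating process. Theorem~\ref{thm:half} covers families that may have no simultaneous optimum. It shows that one representation is within a factor of two of all its competitors on every test distribution, and that two is the best possible factor.

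In Section~\ref{sec:nurd}, we verify the hypotheses for common kinds of nuisance and transfer both guarantees to the objective that NuRD uses in practice. In Section~\ref{sec:gauss}, we apply the results to Gaussian families. All proofs are in the appendix.

\section{Simulation and Uncorrelating Sets}\label{sec:theory}

We use the setting of~\cite{puli}. The label $y$, nuisance $z$ and covariates $x$ take values in standard Borel spaces. Write $\pi$ for the law of the label and $\nu$ for the training law of the nuisance. The \emph{nuisance-varying family} $\cF$ consists of all distributions
\begin{equation}\label{eq:family}
p_D(dy,dz,dx)=\pi(dy)\,p_D(dz\mid y)\,p(dx\mid y,z)
\end{equation}
in which $p_D(dz\mid y)$ has a positive density with respect to $\nu$.\footnote{Puli et al.\ also take $p_D(z\mid y)$ to be bounded. Our guarantees do not need this. The test distributions in our counterexamples have bounded densities with respect to counting or Lebesgue measure.} For a nuisance marginal $w\ll\nu$, let $p_w$ be the distribution \eqref{eq:family} with $p_D(dz\mid y)=w(dz)$. The \emph{nuisance-randomized distribution} is $\pind=p_\nu$. We assume throughout that the mutual information $\I_\pind(y;x)$ is finite.

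A representation is a measurable function $r(x)$ with values in a standard Borel space. The \emph{uncorrelating set} $\cR$ contains those with $y\indep z\mid r(x)$ under $\pind$. It includes the \emph{jointly independent} representations, for which $(y,r(x))\indep z$ under $\pind$.

Performance in~\cite{puli} is expected log-likelihood, up to a constant that depends on the test distribution. We subtract the performance of predicting without covariates and call the result the \emph{gain}:
\[
\G_\pte(\hat p)=\E_\pte\log\frac{d\hat p(\cdot\mid x)}{d\pi}(y),
\qquad
\G_\pte(r)=\G_\pte\big(\pind(y\mid r(x))\big).
\]
Gain and performance rank predictors in the same order. Uncorrelating representations have nonnegative gain on all of $\cF$.

A representation $r^*\in\cR$ is \emph{maximally blocking} if $y\indep r(x)\mid z,r^*(x)$ under $\pind$ for all $r\in\cR$. To see why this can fail, consider the running example of~\cite{puli}:
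\begin{equation}\label{eq:running}
y\sim\cN(0,1),\quad z\sim\cN(ay,0.5),\quad x_1\sim\cN(y-z,1.5),\quad x_2\sim\cN(y+z,0.5).
\end{equation}
Both $x_1+x_2$ and $x_2-x_1$ are uncorrelating. Together they determine $x$, which is not. Yet $x_2-x_1$ is useless by itself, so it should not obstruct a comparison of performance. Performance depends on how each representation relates to the label, and not on how two representations relate to each other. This suggests using Blackwell's order~\cite{blackwell}, separately at each nuisance marginal.

\begin{thmdef}\label{def:sim}
A representation $r^*\in\cR$ is \textbf{maximally simulating} if the following holds for some marginal $w_1$ with the same null sets as $\nu$. For every $r\in\cR$ and every marginal $w$ with bounded density with respect to $w_1$, there is a Markov kernel $W$ such that
\[
p_w(r(x)\in\cdot\mid y)=\int W(\cdot\mid s)\,p_w(r^*(x)\in ds\mid y)\qquad\text{for $\pi$-almost every }y.
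\]
\end{thmdef}

The kernel may depend on $w$, so it need not describe the actual dependence between $r$ and $r^*$. Like blocking, this definition refers to the whole uncorrelating set. The next two do not. In both, $s=r^*(x)$ is jointly independent, so $p(ds\mid y)$ is the same across $\cF$. For a measure $J$, we write $Jf=\int f\,dJ$.

\begin{thmdef}\label{def:limit}
The representation $r^*$ \textbf{blocks in the limit} if there are marginals $w_1,w_2,\dots$ with the same null sets as $\nu$, constants $c_n>0$ with $w_n\ge c_nw_1$, and kernels $M_n(dx\mid s)$ such that, for $\pi$-almost every $y$,
\begin{equation}\label{eq:limit}
\sup_{0\le f\le1}\frac{|J_{n,y}f-\tilde J_{n,y}f|}{J_{n,y}f+c_n}\longrightarrow0.
\end{equation}
Here $J_{n,y}=p_{w_n}(dx\mid y)$ and $\tilde J_{n,y}=\int M_n(dx\mid s)\,p(ds\mid y)$.
\end{thmdef}

In words, a sufficiently diffuse nuisance hides everything that $x$ says about the label beyond $s$. The simplest case is that $y\indep x\mid s$ under a single $p_w\in\cF$; then $w_n=w$ and $c_n=1$ work.

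\begin{thmdef}\label{def:complete}
Let $s$ take values in a finite set or in $\R^k$. Let $p(ds\mid y)=\ell(y,s)\mu(ds)$, with $\mu$ a Radon measure and $\ell(y,\cdot)$ continuous. The representation $r^*$ is \textbf{stably complete} if, for every sequence of nonnegative Radon measures $N_n$,
\[
\int\ell(y,s)N_n(ds)\to1\ \text{ for $\pi$-almost every }y
\quad\Longrightarrow\quad N_n\to\mu\text{ vaguely}.
\]
\end{thmdef}

Vague convergence means convergence against continuous functions of compact support. The definition is a variant of classical completeness~\cite{ls} that is preserved under limits.

\paragraph{Optimal uncorrelating representations.}
Case (a) of the following theorem recovers Theorem~1 of~\cite{puli}.

\begin{thm}\label{thm:main}
A representation $r^*\in\cR$ is maximally simulating if either
\begin{itemize}
\item[(a)] it is maximally blocking, or
\item[(b)] it is jointly independent, blocks in the limit, and is stably complete.
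\end{itemize}
Every maximally simulating $r^*$ has the following properties.
\begin{enumerate}
\item (Simultaneous optimality) $\G_\pte(r^*)\ge\G_\pte(r)$ for all $\pte\in\cF$ and $r\in\cR$.
\item (Information maximality) $\I_\pind(y;r^*(x))\ge\I_\pind(y;r(x))$ for all $r\in\cR$.
\item (Every information maximizer is optimal) If $r'\in\cR$ and $\I_\pind(y;r'(x))=\I_\pind(y;r^*(x))$, then $\G_\pte(r')=\G_\pte(r^*)$ for all $\pte\in\cF$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:main}. The extension is strict: the family \eqref{eq:running} satisfies (b) and has no maximally blocking representation (Proposition~\ref{prop:noblock}).

The idea behind (b) is as follows. Under a diffuse nuisance, any competitor $r$ is nearly a randomized function of $s$. Because $r$ is uncorrelating, moving to another nuisance marginal only reweights the values of $r$, by a factor that does not depend on the label. The reweighting may destroy the normalization of the randomization. Completeness forces the normalization to hold in the limit.

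\paragraph{Optimality up to a factor of two.}
Completeness usually fails in classification, where a continuous feature carries information about finitely many labels. Our second result needs no completeness. It assumes that whatever the label does to the covariates, apart from producing $s$, the nuisance can undo.

\begin{thmdef}\label{def:comp}
The family is \textbf{compensating} for $r^*$ if $p(x\mid y,z)$ is generated by
\[
s\sim p(s\mid y),\qquad t=\tau(y,z),\qquad x\sim p(x\mid s,t),
\]
where $s=r^*(x)$ almost surely, and the law $\tau_y$ of $\tau(y,z)$ under $z\sim\nu$ has the same null sets for every $y$.
\end{thmdef}

The label distribution, the channel $p(s\mid y)$ and the noise in $x$ are otherwise unrestricted. Let $D_{1/2}(P\|Q)=-2\log\int\sqrt{dP\,dQ}$ be the R\'enyi divergence of order $1/2$.

\begin{thm}\label{thm:half}
\leavevmode
\begin{enumerate}
\item (Simultaneous near-optimality) If the family is compensating for $s=r^*(x)$, then for all $\pte\in\cF$ and $r\in\cR$,
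\[
\G_\pte(r)\le\G_\pte(r^*)+\E\,D_{1/2}\big(p(y\mid s)\,\|\,\pi\big)\le2\,\G_\pte(r^*).
\]
\item (Sharpness) For every $\varepsilon>0$ there is a compensating family, with finitely many labels and nuisance values, in which every predictor $\hat p(y\mid x)$ satisfies
\[
\G_\pte(\hat p)<\big(\tfrac12+\varepsilon\big)\G_\pte(r)
\]
for some $\pte\in\cF$ and some $r\in\cR$ with $\G_\pte(r)>0$.
\end{enumerate}
\end{thm}

The proofs are in Appendices~\ref{app:half} and~\ref{app:sharp}. In the first part, the competitor may be chosen with full knowledge of the test distribution. In the second, the predictor need not come from an uncorrelating representation.

Some structure is necessary for any guarantee of this kind.

\begin{prop}\label{prop:none}
For every $\varepsilon>0$ there is a family on finite spaces, with a binary label, in which every predictor $\hat p$ has $\G_\pte(\hat p)<\varepsilon\,\G_\pte(r)$ for some $\pte\in\cF$ and some $r\in\cR$ with $\G_\pte(r)>0$. This family has a jointly independent representation that blocks in the limit.
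\end{prop}

Thus completeness cannot be deleted from Theorem~\ref{thm:main}(b), even at the price of a constant factor. The proof is in Appendix~\ref{app:none}.

\section{Guarantees for Nuisance-Randomized Distillation}\label{sec:nurd}

To apply the theorems, we need ways to check their hypotheses. Appendix~\ref{app:check} proves the two lemmas below.

\paragraph{Additive and compact nuisances.}
Let $u\sim p(u\mid y)$ be a clean signal, independent of $z$ given $y$.

\begin{lemma}\label{lem:limit}
In each case below, every statistic of the invariant part that is sufficient for $y$ is jointly independent and blocks in the limit.
\begin{enumerate}
\item $x=u+Bz$, where $B\in\R^{d\times m}$ has rank $m$, $\nu$ has a positive density on $\R^m$, and $\E[\,|u|^m\mid y]<\infty$ almost surely. The invariant part is the projection $\Pi x$ onto the orthogonal complement of the range of $B$.
\item $x=z\cdot u$, where $z$ belongs to a compact metrizable group acting continuously on a Polish space, and $\nu$ has a positive Haar density. The invariant part is the orbit of $x$.
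\end{enumerate}
\end{lemma}

\paragraph{Complete representations.}
The following conditions cover both discrete and continuous features.

\begin{lemma}\label{lem:complete}
A jointly independent $s$ is stably complete in each of these cases.
\begin{enumerate}
\item It takes finitely many values, and the functions $y\mapsto p(s\mid y)$ are linearly independent modulo $\pi$-null sets.
\item It follows an exponential family on $\R^k$, $p(ds\mid y)\propto e^{a(y)\cdot s}\mu(ds)$, and the law of $a(y)$ is not singular with respect to Lebesgue measure.
\end{enumerate}
\end{lemma}

Together, the lemmas give exact simultaneous optimality with no parametric assumption on the part of $u$ that the nuisance moves. For Theorem~\ref{thm:half}, Definition~\ref{def:comp} holds with $\tau(y,z)=z+b(y)$ for any measurable $b$ if $\nu$ has a positive density on $\R^m$. On finite spaces, it holds when the range of $\tau(y,\cdot)$ does not depend on $y$.

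\paragraph{Distillation.}
To avoid local optima, NuRD searches over jointly independent representations instead of all of $\cR$. Puli et al.\ prove optimality within this smaller set, and show that the restriction can lose performance~\cite[Lemma~4 and Theorem~2]{puli}. Our results bound that loss.

\begin{cor}\label{cor:nurd}
Let $\hat r$ maximize $\I_\pind(y;r(x))$ over jointly independent representations. Under hypothesis (b) of Theorem~\ref{thm:main}, $\hat r$ is simultaneously optimal in all of $\cR$. In a compensating family, $\G_\pte(\hat r)\ge\frac12\sup_{r\in\cR}\G_\pte(r)$ for every $\pte\in\cF$.
\end{cor}

Indeed, $r^*$ is jointly independent in both cases. The gain of a jointly independent representation on any test distribution equals its information under $\pind$ (Lemma~\ref{lem:key}). So $\G_\pte(\hat r)\ge\G_\pte(r^*)$, and the theorems apply.

\section{Related Work}\label{sec:related}

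The closest result is Theorem~1 of~\cite{puli}. Table~\ref{tab} compares it with ours.

\begin{table}[ht]
\centering
\caption{The fraction of the best uncorrelating gain that a single predictor can guarantee on all test distributions.}\label{tab}
\begin{tabular}{lll}
\toprule
Hypothesis & Fraction & Result\\
\midrule
Maximal blocking & $1$ & Puli et al.~\cite{puli}\\
Blocking in the limit and stable completeness & $1$ & Theorem~\ref{thm:main}\\
Compensation & exactly $1/2$ & Theorem~\ref{thm:half}\\
Blocking in the limit alone & no positive constant & Proposition~\ref{prop:none}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Invariant and causal prediction.}
Veitch et al.~\cite{veitch} prove minimax optimality of counterfactually invariant predictors for purely spurious associations. Makar et al.~\cite{makar} and Makar and D'Amour~\cite{makar2} study the best predictor whose risk is constant across the family. An uncorrelating representation need not have constant risk, so our comparison class is different. K\"uhne et al.~\cite{kuhne} show that the stable blanket of a causal graph is optimal in every environment among predictors that avoid a specified set of coordinates. In \eqref{eq:running}, both coordinates mix the label with the nuisance, and our competitors may use both in arbitrary nonlinear ways.

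\paragraph{Calibration, fairness and privacy.}
Being uncorrelating is the fairness criterion called sufficiency, imposed under $\pind$. It is closely related to multi-domain calibration~\cite{wald}. Benger and Ligett~\cite{benger} find optimal binary classifiers under sufficiency when the group is available at prediction time. Here the nuisance is unavailable then, and the test distribution varies. Blackwell-greatest signals under independence constraints are studied by He et al.~\cite{he} and Ercan~\cite{ercan}. Their constraints are marginal independences, whereas ours conditions on the representation.

\paragraph{Classical ideas used in the proofs.}
The passage from simulation to performance is Blackwell's convexity argument~\cite{blackwell}, applied locally in the nuisance. Averaging over increasingly diffuse nuisances is the Hunt--Stein method~\cite[Section~8.5]{lr}, which P\'erez-Ortiz et al.~\cite{perez} extend to worst-case logarithmic growth. Those results concern the worst case, and Theorem~\ref{thm:gauss} shows that invariance alone does not give optimality on each distribution. Slowly varying exponential weights, as in the proof of Lemma~\ref{lem:limit}, are familiar from the theory of invariant positive functionals; see~\cite{monod} for that theory. Using completeness to obtain uniform optimality goes back to Lehmann and Scheff\'e~\cite{ls} and, with nuisance parameters, to Godambe~\cite{godambe}. Bounding a logarithmic gain through a statistic with mean at most one is standard for e-values~\cite{ghk}. To our knowledge, criterion (b), the sharp factor of two and the Gaussian characterization below are new.

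\section{Gaussian Examples}\label{sec:gauss}

Consider $x=f(y)+Bz+\epsilon$. Here $f$ is measurable, $B$ has full column rank $m$, $\epsilon$ is independent nondegenerate Gaussian noise, and $\nu$ has a positive density on $\R^m$. Whiten the noise and split $x$ along the range of the nuisance and its orthogonal complement. This invertible linear change of coordinates gives
\begin{equation}\label{eq:gauss}
s=a(y)+\xi,\qquad t=z+b(y)+\xi',
\end{equation}
where $\xi$ and $\xi'$ are independent centered Gaussians and $\xi$ is standard.

\begin{thm}\label{thm:gauss}
In the family \eqref{eq:gauss}, the following hold.
\begin{enumerate}
\item (Any label) $\G_\pte(s)\ge\frac12\G_\pte(r)$ for all $\pte\in\cF$ and $r\in\cR$.
\item (Continuous labels) If the law of $a(y)$ is not singular with respect to Lebesgue measure on the affine hull of its support, then $s$ is maximally simulating.
\item (Binary labels) Let $y\in\{0,1\}$, with both values possible. A simultaneously optimal $r\in\cR$ exists if and only if $a(0)=a(1)$ or $b(0)=b(1)$. When both equalities fail, for every nondegenerate Gaussian $w$ some $r\in\cR$ has $\G_{p_w}(r)>\G_{p_w}(s)$.
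\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:gauss}.

\subsection{Gaussian regression}

In \eqref{eq:running}, $s$ is a multiple of $x_1+x_2$ and $a(y)$ is a nonzero multiple of $y$. So $x_1+x_2$ is optimal on every test distribution among all measurable uncorrelating representations. The theorem of~\cite{puli} cannot give this conclusion.

\begin{prop}\label{prop:noblock}
The family \eqref{eq:running} has no maximally blocking representation.
\end{prop}

\subsection{Class-conditional Gaussians}

The first experiment of~\cite{puli} has a uniform binary label, $x_1\sim\cN(y-z,9)$ and $x_2\sim\cN(y+z,0.01)$. That paper proves that $x_1+x_2$ is the best \emph{linear} uncorrelating representation. Here $a(0)\ne a(1)$ and
\[
b(1)-b(0)=\frac{100-1/9}{100+1/9}\ne0.
\]
By Theorem~\ref{thm:gauss}, a nonlinear uncorrelating representation beats $x_1+x_2$ on the member where $z\sim\cN(0,1)$ independently of $y$. No representation is simultaneously optimal on $\cF$, so none is maximally blocking. Still, $x_1+x_2$ achieves at least half of the best gain on every member.

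\section{Discussion}

Simultaneous optimality does not require one representation to screen off all the others. It holds whenever a diffuse nuisance hides everything except a stably complete statistic. Without completeness it can fail, even for two Gaussian classes. In compensating families the failure costs at most half of the gain, and this price cannot be lowered by any method. Both guarantees apply to the jointly independent representations that NuRD targets.

\paragraph{Limitations and open questions.}
As in~\cite{puli}, the results concern population distributions, exact independence constraints and log-likelihood. They do not address sample size or optimization. Criterion (b) is sufficient but not necessary. The factor of two is sharp over compensating families, but our extremal example has many labels. We do not know the best factor for binary labels or for Gaussian families.

\appendix
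\section{Further details and proofs}

\subsection{Key lemma for uncorrelating representations}

Fix $r\in\cR$. Every standard Borel space embeds in $[0,1]$, so we may regard $r$ as taking values $v\in[0,1]$. Let $Q_{y,z}$ be the law of $r(x)$ given $(y,z)$, and let $m_z=\int Q_{y,z}\,\pi(dy)$. Write $Q_{y,w}$ and $m_w$ for their averages over $z\sim w$.

Because $\I_\pind(y;x)<\infty$, we have $\pind(dy\mid r(x)=v)=L(y,v)\pi(dy)$ for a finite, jointly measurable $L\ge0$. Choose a version with $\int L(y,v)\pi(dy)=1$ for every $v$. Define
\[
\psi(l)=l\log l-l+1\ge0,\qquad g_r(y,z)=\int\psi(L(y,v))\,m_z(dv).
\]
The next lemma restates Lemmas~1, 2 and~4 of~\cite{puli} in the form we need.

\begin{lemma}\label{lem:key}
For $\pi\otimes\nu$-almost every $(y,z)$,
\begin{equation}\label{eq:factor}
Q_{y,z}(dv)=L(y,v)\,m_z(dv).
\end{equation}
For each $w\ll\nu$, we have $Q_{y,w}=L(y,\cdot)m_w$ for almost every $y$, and $\G_{p_w}(r)=\I_{p_w}(y;r(x))$. For each $\pte\in\cF$, we have $\G_\pte(r)=\E_\pte\,g_r(y,z)$. If $r$ is jointly independent, this equals $\I_\pind(y;r(x))$.
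\end{lemma}

\begin{proof}
Under $\pind$, the law of $(y,z,r(x))$ is $\pi(dy)\nu(dz)Q_{y,z}(dv)$. As $r$ is uncorrelating, it is also $\nu(dz)m_z(dv)L(y,v)\pi(dy)$. This proves \eqref{eq:factor}, and averaging over $w$ gives the claims about $p_w$. By \eqref{eq:factor}, $\int L(y,\cdot)\,dm_z=1$ almost everywhere. Hence $\int\log L\,dQ_{y,z}=\int L\log L\,dm_z=g_r(y,z)$. The negative part of this integral is at most $1/e$, so we may integrate over $\pte\ll\pind$. If $r$ is jointly independent, $m_z$ does not depend on $z$, and neither does $g_r$. The last claim follows because all members share the label marginal.
\end{proof}

\subsection{Optimal uncorrelating representations}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Case (a) implies simulation.} Let $r\in\cR$. The independences $y\indep z\mid r^*$ and $y\indep r\mid z,r^*$ give $y\indep(r,z)\mid r^*$ under $\pind$. Reweighting by a function of $z$ preserves this. So $y\indep r\mid r^*$ under every $p_w$, and we can take $W$ to be the conditional law of $r$ given $r^*$ under $p_w$.

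\emph{Case (b) implies simulation.} Take $w_n,c_n,M_n$ from Definition~\ref{def:limit}. Fix $r\in\cR$ and a marginal $w\le Cw_1$. Then $m_w\le(C/c_n)m_{w_n}$, so $\rho_n=dm_w/dm_{w_n}$ has a version bounded by $C/c_n$. Let $K_n(dv\mid s)$ be the image of $M_n(dx\mid s)$ under $r$, and define
\[
\Gamma_n(ds,dv)=\mu(ds)\,K_n(dv\mid s)\,\rho_n(v).
\]
The $s$-marginal $N_n$ of $\Gamma_n$ is at most $(C/c_n)\mu$, so it is Radon.

For a measurable $h:[0,1]\to[0,1]$, the function $f(x)=(c_n/C)\rho_n(r(x))h(r(x))$ takes values in $[0,1]$. By Lemma~\ref{lem:key},
\begin{align*}
J_{n,y}f&=\frac{c_n}{C}\int h\,\rho_n\,L(y,\cdot)\,dm_{w_n}=\frac{c_n}{C}\int h\,dQ_{y,w},\\
\tilde J_{n,y}f&=\frac{c_n}{C}\int\ell(y,s)h(v)\,\Gamma_n(ds,dv).
\end{align*}
The denominator in \eqref{eq:limit} is therefore at most $(1+1/C)c_n$. So, outside one $\pi$-null set and for every $h$,
\begin{equation}\label{eq:conv}
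\int\ell(y,s)h(v)\,\Gamma_n(ds,dv)\longrightarrow\int h\,dQ_{y,w}.
\end{equation}
Taking $h=1$ and using stable completeness gives $N_n\to\mu$ vaguely. Hence the $\Gamma_n$ are uniformly bounded on each compact set, and a subsequence converges vaguely to a measure $\Gamma$. Since $[0,1]$ is compact, the $s$-marginal of $\Gamma$ is $\mu$. Thus $\Gamma(ds,dv)=\mu(ds)W(dv\mid s)$ for a Markov kernel $W$.

The integral of a nonnegative continuous function is lower semicontinuous under vague convergence. For continuous $h:[0,1]\to[0,1]$, \eqref{eq:conv} therefore gives
\[
\iint h(v)\,W(dv\mid s)\,p(ds\mid y)\le\int h\,dQ_{y,w}.
\]
Both sides integrate $h$ against a probability measure, so applying the inequality to $1-h$ gives equality. Hence $W$ is the kernel required by Definition~\ref{def:sim}.

\emph{Simulation implies the three conclusions.} Mark the objects that belong to $r^*$ with a star. We show that
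\begin{equation}\label{eq:pointwise}
g_r\le g_{r^*}\qquad\pi\otimes\nu\text{-almost everywhere}.
\end{equation}
Fix a set $E$ with $w_1(E)>0$. Let $w=w_1(\cdot\mid E)$ and take the corresponding $W$. Averaging Definition~\ref{def:sim} over $y$ gives $m_w=\int W(\cdot\mid s)m_w^*(ds)$. By Lemma~\ref{lem:key}, the definition then says that, for almost every $y$,
\[
L(y,v)=\E[L^*(y,s)\mid v]\qquad\text{when }(s,v)\sim m_w^*(ds)W(dv\mid s).
\]
Let $\psi_j\uparrow\psi$ be nonnegative convex Lipschitz functions, for example maxima of zero and finitely many tangents. Define $g^j_r$ like $g_r$, with $\psi_j$ in place of $\psi$. It is essentially bounded because $\int L\,dm_z=1$, and the same holds for $g^j_{r^*}$. Jensen's inequality gives
\[
\int_E g^j_r(y,z)\,w_1(dz)\le\int_E g^j_{r^*}(y,z)\,w_1(dz)\qquad\text{for almost every }y.
\]
So the finite signed measure $(g^j_{r^*}-g^j_r)\,d(\pi\otimes w_1)$ is nonnegative on rectangles. By the monotone class theorem, it is nonnegative. Letting $j\to\infty$ proves \eqref{eq:pointwise}.

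Integrating \eqref{eq:pointwise} under $\pte$ gives part~1, and integrating under $\pind$ gives part~2. In part~3, the nonnegative function $g_{r^*}-g_{r'}$ has mean zero under $\pind$, both informations being finite. It vanishes almost everywhere, so the gains agree on all of $\cF$.
\end{proof}

\subsection{Checking the conditions}\label{app:check}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
In both cases the invariant part is a function of $u$, so it is jointly independent. Let $s$ be a sufficient statistic of it. The conditional law of the invariant part given $s$ does not depend on $y$.

In case~2, take $w_n$ to be Haar measure and $c_n=1$. Given its orbit, $x$ then has the invariant distribution on that orbit, whatever the label. So $y\indep x\mid s$, and the conditional law of $x$ given $s$ makes the numerator of \eqref{eq:limit} zero.

In case~1, identify $x$ with $(\Pi x,t)$, where $t=B^+x=z+q$, $q=B^+u$, and $B^+$ is the pseudoinverse. Let $w_n$ have density proportional to $e^{-|z|/n}$. Then
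\[
w_n(z)=n^{-m}w_1(z/n)\ge n^{-m}w_1(z),
\]
so we can take $c_n=n^{-m}$. Let $M_n$ draw $\Pi x$ from its conditional law given $s$, and draw $t\sim w_n$ independently. Then
\[
J_{n,y}f-\tilde J_{n,y}f=\E\Big[\int f(\Pi u,t)\big(w_n(t-q)-w_n(t)\big)\,dt\ \Big|\ y\Big].
\]
Fix $\varepsilon>0$. If $|q|\le\varepsilon n$, then $|w_n(t-q)-w_n(t)|\le(e^\varepsilon-1)w_n(t-q)$. In any case the inner integral has absolute value at most one. Hence
\[
|J_{n,y}f-\tilde J_{n,y}f|\le(e^\varepsilon-1)J_{n,y}f+\Pr(|q|>\varepsilon n\mid y).
\]
The finite $m$th moment makes the last term $o(n^{-m})$. The limit superior in \eqref{eq:limit} is thus at most $e^\varepsilon-1$, and $\varepsilon$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Let $N_n$ satisfy the premise of Definition~\ref{def:complete}.

In case~1, let $\mu$ be counting measure. Among the labels where convergence holds, linear independence lets us choose $y_1,y_2,\dots$ so that $(p(s\mid y_i))_{i,s}$ is square and invertible. The vectors $N_n$ converge to the unique solution of $\sum_sp(s\mid y_i)N(s)=1$ for all $i$, which is $\mu$.

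In case~2, write $\Lambda_N(a)=\int e^{a\cdot s}N(ds)$. The Borel set
\[
E=\{a:\Lambda_{N_n}(a)\to\Lambda_\mu(a)<\infty\}
\]
contains $a(y)$ almost surely, so it has positive Lebesgue measure. The interior of its convex hull is a countable union of interiors of polytopes with vertices in $E$, and the boundary of a convex set is null. So there is a finite $F\subset E$ such that $U=\operatorname{int}\operatorname{conv}F$ meets $E$ in positive measure.

Put $\Psi(s)=\sum_{a\in F}e^{a\cdot s}$. The integrals $\int\Psi\,dN_n$ are eventually bounded. Every subsequence of $N_n$ therefore has a further subsequence with a vague limit $N$. For $a\in U$, the ratio $e^{a\cdot s}/\Psi(s)$ vanishes at infinity, so $\Lambda_{N_n}(a)\to\Lambda_N(a)<\infty$ along that subsequence. Thus $\Lambda_N=\Lambda_\mu$ on $U\cap E$. Both are real analytic on the connected set $U$, so they agree on $U$. Uniqueness of Laplace transforms gives $N=\mu$.
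\end{proof}

\subsection{The factor of two}\label{app:half}

\begin{proof}[Proof of Theorem~\ref{thm:half}, part 1]
The pair $(y,s)$ has the same law on every member of $\cF$. Write this law as $\ell(y,s)\pi(dy)p(ds)$, where $p(ds)$ is the marginal of $s$. Let
\[
A(s)=\int\sqrt{\ell(y',s)}\,\pi(dy'),
\]
so that $-2\log A(s)=D_{1/2}(p(y\mid s)\|\pi)$. Since $A(s)=\E[\ell(y,s)^{-1/2}\mid s]$, Jensen's inequality gives
\begin{equation}\label{eq:renyi}
0\le\E[-2\log A(s)]\le\E\log\ell(y,s)=\G_\pte(r^*)<\infty.
\end{equation}
This is the second inequality in the theorem.

For the first, fix $r\in\cR$ and let $K(dv\mid s,t)$ be the law of $r(x)$ given $(s,t)$. With the conventions $1/0=\infty$ and $0\cdot\infty=0$, define
\[
h(y,y',t)=\iint\frac{L(y,v)}{L(y',v)}\,\ell(y',s)\,K(dv\mid s,t)\,p(ds).
\]
For $\pi\otimes\pi\otimes\nu$-almost every $(y,y',z')$, equation \eqref{eq:factor} holds at both $(y',z')$ and $(y,z')$. For such a triple,
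\[
h\big(y,y',\tau(y',z')\big)=\int\frac{L(y,v)}{L(y',v)}\,Q_{y',z'}(dv)\le\int L(y,v)\,m_{z'}(dv)=1.
\]
So $h\le1$ almost everywhere under $\pi(dy)\pi(dy')\tau_{y'}(dt)$. By compensation, this measure has the same null sets as $\pi(dy)\pi(dy')\tau_y(dt)$. Integrating over $y'$ shows that, for almost every $(y,z)$ and with $t=\tau(y,z)$,
\begin{equation}\label{eq:mean}
\iint L(y,v)\left[\int\frac{\ell(y',s)}{L(y',v)}\,\pi(dy')\right]K(dv\mid s,t)\,p(ds)\le1.
\end{equation}
Because $\int L(y',v)\pi(dy')=1$, the Cauchy--Schwarz inequality bounds the bracket below by $A(s)^2$. Given $(y,z)$, the law of $s$ is $\ell(y,s)p(ds)$. So \eqref{eq:mean} implies that
\[
V=\frac{L(y,r(x))\,A(s)^2}{\ell(y,s)}\qquad\text{satisfies}\qquad\E[V\mid y,z]\le1.
\]
Hence $\E_\pte V\le1$ for every $\pte\in\cF$. The inequality $\log V\le V-1$ now gives
\[
\G_\pte(r)=\E_\pte\log L(y,r(x))\le\E\log\ell(y,s)+\E[-2\log A(s)].\qedhere
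\]
\end{proof}

\subsection{Example where the factor of two is necessary}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:half}, part 2]
We build a family where $s$ reveals about half of the label's entropy, while suitable uncorrelating representations reveal nearly all of it.

\emph{The label and $s$.} Fix a prime $M$ and $\delta\in(0,1)$. The label is a uniform point of the affine plane $Y=\mathbb F_M^2$. With probability $\delta$, $s$ is the point $y$. Otherwise, $s$ is a uniform line through $y$. Each line through $y$ has probability $c=(1-\delta)/(M+1)$, and $\I(y;s)=(1+\delta)\log M$. Put $\lambda=1+\delta/c$, so that $\lambda\ge\delta M$.

\emph{Outputs.} Our representations have four kinds of output. Each output has a \emph{shape}, which is a function on $Y$:
\begin{center}
\begin{tabular}{ll}
\toprule
Output & Shape\\
\midrule
a point $h$ & $\mathbf 1_{\{h\}}$\\
a line $S$ & $\mathbf 1_S$\\
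a flag $(h,S)$, with $h\in S$ & $\lambda\mathbf 1_{\{h\}}+\mathbf 1_{S\setminus\{h\}}$\\
blank & $1$\\
\bottomrule
\end{tabular}
\end{center}
Call a collection $(Q_y)_{y\in Y}$ of output laws \emph{consistent} if, for every output $v$, the function $y\mapsto Q_y(v)$ is a nonnegative multiple of the shape of $v$.

Let $\mathcal K$ consist of the following kernels from $s$ to outputs, for all points $h$ and lines $S\ni h$. Each kernel copies its input except as stated.
\begin{itemize}
\item $A_{h,S}$ sends both the point $h$ and the line $S$ to the flag $(h,S)$.
\item $B_{h,S}$ applies $A_{h,S}$ with probability $1/\lambda$. Otherwise, it sends every line parallel to $S$, including $S$, to blank.
\item $C_h$ sends each line $S\ni h$ to the flag $(h,S)$. It sends the point $h$ to blank with probability $1/\lambda$.
\end{itemize}
Call a map $\zeta:Y\to\mathcal K$ \emph{valid} if applying $\zeta(y)$ to $s\sim p(s\mid y)$ gives consistent laws.

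\emph{For each label $y$ and kernel $K\in\mathcal K$, some valid map has $\zeta(y)=K$.} The constant map $A_{h,S}$ is valid. Its flag has probability $c+\delta=\lambda c$ under $h$, and probability $c$ under the other points of $S$. The constant map $B_{h,S}$ is valid too, since every point lies on exactly one line parallel to $S$ and mixtures preserve consistency.

For $y\ne h$, write $hy$ for the line through both points. Under the label $y$, the kernels $C_h$ and $A_{h,hy}$ have the same output law. So the map that assigns $C_h$ to $y$ and $A_{h,hy}$ to all other labels is valid.

It remains to assign $C_h$ to $h$. Do so, and assign $B_{h,hy}$ to every $y\ne h$. We check each kind of output.
\begin{itemize}
\item A flag $(h,S)$ has probability $c$ under $h$, probability $c/\lambda$ under the other points of $S$, and probability zero elsewhere. No other flags occur.
\item Blank has probability $\delta/\lambda$ under $h$, and $c(1-1/\lambda)=\delta/\lambda$ under every other label.
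\item Lines through $h$ never occur. Any other line has probability $c$ under each of its points.
\item A point occurs only when it is the label.
\end{itemize}
So this map is valid.

\emph{The family.} A nuisance value is a tuple $z=(\zeta_i)_{i\in Y}$ of valid maps, and $\nu$ is uniform. Set $t=\tau(y,z)=(\zeta_i(y))_{i\in Y}$ and $x=(s,t,\omega)$, where $\omega$ is independent uniform noise. For every $y$, the map $\tau(y,\cdot)$ is onto $\mathcal K^Y$, so the family is compensating. Let $r_j$ apply the $j$th kernel in $t$ to $s$, using $\omega$ for randomization. By validity, the posterior of $y$ given $(r_j(x),z)$ under $\pind$ is the normalized shape of $r_j(x)$. It does not depend on $z$, so $r_j\in\cR$.

\emph{The test distributions.} For $j\in Y$, let $q_j$ pair each label $y$ with a nuisance value for which $t=(C_{y+i-j})_{i\in Y}$. Then $p_j=(1-\delta)q_j+\delta\,\pind$ belongs to $\cF$.

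Under $q_j$, the representation $r_j$ applies $C_y$. With probability $1-\delta$ it outputs a flag $(y,S)$, at which
\[
L=\frac{M^2\lambda}{\lambda+M-1}\ge\frac{\delta M^2}{2}.
\]
Its other outputs have $L\ge1$. The gain under $\pind$ is nonnegative, so
\[
\G_{p_j}(r_j)\ge(1-\delta)^2\log(\delta M^2/2).
\]

Under the uniform mixture of the $q_j$, the variable $t$ is a function of $y-j$, which is independent of $(y,s)$. There, $\I(y;x)=\I(y;s)$. Mutual information is convex in the channel and is at most $2\log M$. So the uniform mixture of the $p_j$ has $\I(y;x)\le(1+3\delta)\log M$.

The gain of any predictor is linear in the test distribution and is at most $\I(y;x)$. Hence every $\hat p$ has $\G_{p_j}(\hat p)\le(1+3\delta)\log M$ for some $j$. The ratio of this bound to the lower bound on $\G_{p_j}(r_j)$ tends to $1/2$ as $M\to\infty$ and then $\delta\to0$.
\end{proof}

\subsection{Example where no constant factor is possible}\label{app:none}

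\begin{proof}[Proof of Proposition~\ref{prop:none}]
Fix an integer $k\ge2$ and let $\delta=1/(k+1)$. Let $y$ be uniform on $\{0,1\}$, and let $\nu$ be uniform on $k^2+1$ values. With probability $\delta$, $x$ is a tagged copy of $(y,z)$. Otherwise, $x$ is an ordered pair $(x_0,x_1)$ with $x_y=z$ and with $x_{1-y}$ uniform on the other $k^2$ nuisance values.

For each nuisance value $j$, define $r_j$ as follows. On a pair with $x_i=j$, output $i$. On a pair without $j$, output blank. On a tagged $(y,z)$, output $y$ if $z\ne j$, and $1-y$ if $z=j$.

When $z=j$, the output is the correct label with probability $1-\delta$ and the wrong one with probability $\delta$. When $z\ne j$, these probabilities are $\delta$ and $(1-\delta)/k^2$. The odds equal $k$ in both cases, and blank is equally likely under both labels. So $r_j\in\cR$. For $w_j=(1-\delta)\mathbf 1_{\{j\}}+\delta\nu$, with $H$ the binary entropy,
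\[
\G_{p_{w_j}}(r_j)\ge(1-\delta)\big(\log2-H(\delta)\big).
\]
The $p_{w_j}$ average to $\pind$. Under $\pind$, an untagged $x$ is a uniform ordered pair of distinct values for either label. So $\I_\pind(y;x)=\delta\log2$, and every predictor has gain at most $\delta\log2$ on some $p_{w_j}$. Taking $k$ large proves the first claim.

Finally, let $s$ be the label when $x$ is tagged, and blank otherwise. It is jointly independent, and $y\indep x\mid s$ under $\pind$. So it blocks in the limit.
\end{proof}

\subsection{Gaussian families}\label{app:gauss}

We first construct the representation that beats $s$ for binary labels. It moves the score of one class relative to the other in a way that keeps the likelihood ratio free of the nuisance.

\begin{lemma}\label{lem:parity}
Let $y\in\{0,1\}$ have probabilities $\pi_0,\pi_1>0$, and let $s\sim\cN((2y-1)\alpha,1)$ with $\alpha>0$. Let $\beta$ be a bit independent of $(y,s)$, and put $\sigma=\beta+y\bmod2$. For each $p>1/2$ there is a measurable $r(s,\sigma)$ with two properties. First, $y\indep\beta\mid r$ for every law of $\beta$. Second, $\I(y;r)>\I(y;s)$ when $\Pr(\beta=0)=p$.
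\end{lemma}

\begin{proof}
\emph{Construction.} Let $u=\Phi(s)$, where $\Phi$ is the standard normal distribution function. Given $y$, the law $P_y$ of $u$ has density
\[
d_y(u)=\kappa\,e^{(2y-1)\alpha\Phi^{-1}(u)},\qquad\kappa=e^{-\alpha^2/2}.
\]
Note that $d_0d_1=\kappa^2$. Choose $u_0\in(0,1/4)$ and a small $\delta\in(0,u_0)$, and put $u_1=1-u_0$. Define two windows, $I_0=[u_1-\delta,u_1]$ and $I_1=[u_0,u_0+\delta]$, and define $\theta$ by
\begin{equation}\label{eq:theta}
\sqrt{P_0(I_i)P_1(I_i)}=\kappa(\delta+\theta).
\end{equation}
By symmetry, both windows give the same $\theta$. The strict Cauchy--Schwarz inequality gives $\theta>0$, and $\theta\to0$ as $\delta\to0$.

Lyapunov's theorem says that the range of a finite-dimensional atomless vector measure is convex~\cite[Theorem~5.5]{rudin}. It lets us bisect any set under $P_0$ and $P_1$ at once. Repeated bisection gives a measurable function on $I_i$ that is uniformly distributed under both $P_0(\cdot\mid I_i)$ and $P_1(\cdot\mid I_i)$.

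Define $\phi_i:(0,1)\to(0,1+\theta)$ as follows. To the left of $I_i$, set $\phi_i(u)=u$. To the right, set $\phi_i(u)=u+\theta$. On $I_i$, use the function above to make $\phi_i(u)$ uniform, under both labels, on the remaining interval of length $\delta+\theta$. Let $r=\phi_\sigma(u)$.

\emph{Conditional independence.} Let $d_y^i$ be the density of $\phi_i(u)$ under $P_y$. By \eqref{eq:theta}, $d_0^id_1^i=\kappa^2$ almost everywhere on $(0,1+\theta)$, for both $i$. The likelihood ratio of $r$ is $d_1^1/d_0^0$ given $\beta=0$, and $d_1^0/d_0^1$ given $\beta=1$. These are equal, so $y\indep\beta\mid r$.

\emph{Entropy.} Let $H$ be the conditional entropy of $y$ given $s$. Let $H_i$ be the conditional entropy of $y$ given $r$ and $\beta=i$. By the independence just shown, it suffices to prove $pH_0+(1-p)H_1<H$. Define
\[
\eta(q_0,q_1)=q_0\log(1+q_1/q_0)+q_1\log(1+q_0/q_1).
\]
This function is concave, homogeneous of degree one, and strictly increasing in each argument. Put $D=(D_0,D_1)=(\pi_0d_0,\pi_1d_1)$ and $e(u)=\eta(D(u))$. Then $H=\int_0^1e$, and $e$ tends to zero at both endpoints. We fix $u_0$, let $\delta\to0$, and split the range of $r$ into three parts.

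\emph{The outer part.} Outside $[u_0,u_1+\theta]$, the two maps act identically by a translation. This part contributes $\int_{(0,1)\setminus[u_0,u_1]}e$ to each $H_i$.

\emph{The middle part.} On $T=[u_0+\delta+\theta,u_1-\delta]$, the integrand for $H_0$ is $\eta(D_0(v),D_1(v-\theta))$, and the integrand for $H_1$ is $\eta(D_0(v-\theta),D_1(v))$. Set
\[
c=\int_{u_0}^{u_1}\frac{\partial\eta}{\partial q_1}(D(u))\,D_1'(u)\,du.
\]
The integrand is positive, so $c$ is at least its integral $c_0>0$ over $[1/4,3/4]$. All functions here are smooth on $[u_0,u_1]$. Taylor expansion and the chain rule for $e'$ show that the two contributions are
\[
\int_Te-\theta c+o(\theta)\qquad\text{and}\qquad\int_Te+\theta\big(c-e(u_1)+e(u_0)\big)+o(\theta).
\]

\emph{The two remaining intervals.} Under either map, the preimage of $[u_1-\delta,u_1+\theta]$ lies in $I_0^+=[u_1-\delta-\theta,u_1]$, up to a null set. Jensen's inequality and monotonicity bound the contribution of this interval by
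\[
\eta\Big(\int_{I_0^+}D\Big)
\le\eta\Big(\int_{I_0}D\Big)+\nabla\eta\Big(\int_{I_0}D\Big)\cdot\int_{I_0^+\setminus I_0}D
=\eta\Big(\int_{I_0}D\Big)+\theta e(u_1)+o(\theta).
\]
The last step uses that $\nabla\eta$ is homogeneous of degree zero, and that $\nabla\eta(q)\cdot q=\eta(q)$.

To bound $\eta(\int_{I_0}D)$, let $\bar\rho=(d_0/d_1)(1-2u_0)$. The ratio $\rho=d_0/d_1$ is at most $\bar\rho$ on $I_0$. The second derivative of $\rho\mapsto\eta(\pi_0\rho,\pi_1)$ is at least $-1/\rho$. So $4\sqrt{\bar\rho\rho}-\eta(\pi_0\rho,\pi_1)$ is concave on $(0,\bar\rho]$. Jensen's inequality under $P_1(\cdot\mid I_0)$ and \eqref{eq:theta} give
\[
\eta\Big(\int_{I_0}D\Big)-\int_{I_0}e
\le4\sqrt{\bar\rho}\,\Big(\sqrt{P_0(I_0)P_1(I_0)}-\kappa\delta\Big)\le4\sqrt{\bar\rho}\,\theta.
\]
The interval $[u_0,u_0+\delta+\theta]$ is handled in the same way, with $I_1$ and $u_0$ in place of $I_0$ and $u_1$, and with the labels exchanged.

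\emph{Conclusion.} The sets $T,I_0,I_1$ have disjoint interiors and lie in $[u_0,u_1]$. With $\varepsilon=8\sqrt{\bar\rho}+2e(u_0)+2e(u_1)$, adding the contributions gives
\[
H_0\le H+\theta(-c+\varepsilon)+o(\theta),\qquad H_1\le H+\theta(c+\varepsilon)+o(\theta).
\]
As $u_0\to0$, we have $\varepsilon\to0$. Choose $u_0$ with $\varepsilon<(2p-1)c_0$. Then $pH_0+(1-p)H_1<H$ for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Part~1 is Theorem~\ref{thm:half} with $\tau(y,z)=z+b(y)$.

For part~2, project $s$ onto the direction space of the affine hull. The projection is sufficient for $y$ in $s$. It follows an exponential family whose natural parameter is the projection of $a(y)$. By Lemmas~\ref{lem:limit} and~\ref{lem:complete} and Theorem~\ref{thm:main}, it is maximally simulating, and therefore so is $s$. If $a$ is constant, the projection is constant and case~1 of Lemma~\ref{lem:complete} applies.

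For part~3, the case $a(0)=a(1)$ was just covered. If $b(0)=b(1)$, then $\pind(y\mid x,z)=p(y\mid s)$. So $x$ itself is uncorrelating and maximally blocking.

Now suppose both equalities fail. Replace $s$ by its centered projection onto the direction of $a(1)-a(0)$. This keeps its gain and puts it in the form of Lemma~\ref{lem:parity}. Choose $\gamma\in\R^m$ with $\gamma\cdot(b(1)-b(0))=1$. For $t_0\in\R$, set
\[
\sigma=\lfloor\gamma\cdot t-t_0\rfloor\bmod2,\qquad
\beta=\lfloor\gamma\cdot(z+b(0)+\xi')-t_0\rfloor\bmod2.
\]
Then $\sigma$ is a function of $x$, $\sigma=\beta+y\bmod2$, and $(z,\beta)\indep(y,s)$ under every $p_w$. Any $r(s,\sigma)$ from Lemma~\ref{lem:parity} thus satisfies $y\indep(z,\beta)\mid r$ under $\pind$, and belongs to $\cR$.

Let $w$ be Gaussian. As a function of $t_0$, the mean $\E_{p_w}(-1)^\beta$ is a square wave convolved with a Gaussian density. Its first Fourier coefficient is nonzero, and it changes sign when $t_0$ increases by one. So some $t_0$ gives $p_w(\beta=0)>1/2$. Lemma~\ref{lem:parity} then gives $r\in\cR$ with
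\[
\G_{p_w}(r)=\I(y;s)+\Delta,\qquad\Delta>0.
\]

Apply this with $w=\cN(0,I_m)$. Translating $t$ gives, for each $h\in\R^m$, an uncorrelating representation with the same gain under the marginal $\cN(h,I_m)$. A simultaneously optimal $r^\dagger$ would have gain at least $\I(y;s)+\Delta$ under all these marginals. Average over $h\sim\cN(0,nI_m)$, which gives the marginal $\bar w_n=\cN(0,(n+1)I_m)$. Since $s\indep t\mid y$,
\[
\I(y;s)+\Delta\le\G_{p_{\bar w_n}}(r^\dagger)\le\I_{p_{\bar w_n}}(y;x)\le\I(y;s)+\I_{p_{\bar w_n}}(y;t).
\]
Under $p_{\bar w_n}$, the two conditional laws of $t$ are Gaussians with a fixed mean difference and a common covariance of at least $nI_m$. So the last term tends to zero, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noblock}]
Work under $\pind$, and put $s=x_1+x_2$. Suppose $r^\dagger$ is maximally blocking. Then $y\indep(s,z)\mid r^\dagger$. By Theorem~\ref{thm:gauss}, $s$ is information maximal, so
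\[
\I(y;r^\dagger,s)=\I(y;r^\dagger)\le\I(y;s).
\]
Hence $y\indep r^\dagger\mid s$ as well, and $\pind(y\mid r^\dagger)=\pind(y\mid s)=\cN(s/3,1/3)$. In particular, $r^\dagger$ determines $s$ almost surely.

The representation $r_2=x_2-x_1$ is uncorrelating because $(r_2,z)\indep y$. The pair $(r^\dagger,r_2)$ determines $x$, so blocking $r_2$ gives
\[
\pind(y\mid x,z)=\pind(y\mid r^\dagger,z)=\cN(s/3,1/3).
\]
But the variance of $y$ given $(x,z)$ is $(1+1/1.5+1/0.5)^{-1}=3/11$, which differs from $1/3$.
\end{proof}

\end{document}
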